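# Gaussian tail bounds for neutral SNP allele frequencies on arbitrary pedigrees

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that the covariance structure of neutral allele frequencies controls their tails, whatever the population history. We assume that the populations descend from a root population through a fixed pedigree, that founder alleles and transmissions are independent, and that there is no mutation after the root. Admixture graphs with Wright–Fisher drift are included as limits. If two populations each have within-population coancestry at most $F$ relative to the root, then their allele frequencies differ by $a$ or more with probability at most $2\exp(-a^2/F)$, for every root frequency. The constant in the exponent is optimal. The proof combines a Lee–Yang theorem for genetic drift with the determinantal representation of hyperbolic polynomials.

We also bound the error of the normal approximation, and give a finite-sample test for selection that is valid for all such histories. The test requires bounds on the range of dependence between SNPs, the fraction of selected SNPs, and the coancestry of the least related pair of populations.

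## 1 Introduction

Genome scans for selection look for SNPs whose allele frequencies differ more between populations than genetic drift can explain. How much drift can explain depends on the history of the populations, which is unknown. Lewontin and Krakauer (1973) proposed to bypass the history by calibrating the neutral distribution from the average differentiation across loci. Robertson (1975) and Nei and Maruyama (1975) objected that shared history changes this distribution. Later methods therefore use the whole covariance matrix of the frequencies (Bonhomme et al., 2010; Günther and Coop, 2013). To pass from covariances to tail probabilities, they still rely on a normal approximation or on simulation of a chosen model.

Let $X^k=(X^k_1,\ldots,X^k_m)^t$, $k=1,\ldots,n$, be the frequencies of $n$ SNPs in $m$ populations. Van Waaij, Li and Wiuf (2022) dispense with both the admixture graph and normality. They assume that the entries of $X^k$ have a common unknown mean $\mu_k$, the frequency at the root. Their statistic $\widehat V$ estimates the average covariance matrix $\Sigma$ up to a constant matrix. For a tree, this recovers the position of the root, which the older statistics $\widehat W$ and $\widehat D$ lose. It leaves out only the drift shared by all populations, the *root tip*. This raises the converse question: without a graph and without normality, what does $\Sigma$ say about a single SNP? Means and covariances alone give Chebyshev's inequality, which is of no use at genome-wide significance levels.

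We show that Mendelian inheritance supplies the missing step. Assume that the populations descend from the root through a fixed pedigree, with independent founder alleles, independent transmissions and no mutation. The pedigree is otherwise arbitrary. Then $X^k$ has covariance $\mu_k(1-\mu_k)\Theta$, where $\Theta$ is the coancestry matrix relative to the root. Our main result, Theorem 2, implies that for every $\mu_k$ and $a>0$,

$$
\mathbb P\big(|X^k_i-X^k_j|\ge a\big)\le 2\exp\left(-\frac{a^2}{\max(\Theta_{ii},\Theta_{jj})}\right). \tag{1}
$$

The exponent is the one that the normal approximation assigns to two independent populations with equal drift and $\mu_k=1/2$. No bottleneck, unsampled population, migration pattern or mating system can break the bound.

We draw two statistical conclusions. The Lewontin–Krakauer sum of squares obeys a $\chi^2_{m-1}$ moment generating function bound, with a scale set by the largest eigenvalue of $\Theta$ (Corollary 3). Moreover, (1) can be calibrated from the data, given bounds on the root tip, the dependence between SNPs and the fraction under selection (Theorem 6). Some knowledge of the root tip is indispensable for a calibration based on second moments (Example 9). Separately, we prove a Berry–Esseen theorem for the same class of histories (Theorem 5).

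The closest earlier results come from particle systems and statistical mechanics. Bramson, Cox and Griffeath (1988) used coalescing lineages to bound large deviations of occupation times in the voter model on $\mathbb Z^d$. León and Perron (2004) found optimal Hoeffding bounds for reversible Markov chains, which cover the chain in Example 8. Newman (1975a,b) proved Gaussian inequalities for ferromagnets, in part from the theorem of Lee and Yang (1952), and his work is the model for our approach. Liggett and Vandenberg-Rodes (2010) studied zeros of generating functions for Kingman's coalescent. To our knowledge, neither (1) nor the Lee–Yang property of pedigrees (Theorem 4) was known. Azuma's inequality does not give (1). It involves the sum of the squared contributions of all ancestors, which can exceed the coancestry by an arbitrary factor.

The results concern any process of independent copying. In particular, they apply to the voter model on any finite weighted directed graph, started from independent and identically distributed opinions.

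**Notation.** Vectors are columns, and $A^t$ is the transpose of $A$. We write $I$ for the identity matrix, $e$ for the vector of ones, $E=ee^t$, and $\|A\|_F$ for the Frobenius norm. The positive and negative parts of a vector $c$ are $c_+$ and $c_-$, so that $c=c_+-c_-$. The imaginary unit is $\mathrm i$, and $\Phi$ is the standard normal distribution function. For a single SNP we drop the index $k$ and put

$$
h=\mu(1-\mu),\qquad b=1-2\mu .
$$

## 2 The covariance matrix of a pedigree

A *pedigree* is a finite list of genes $1,\ldots,N$. Each gene $v$ is either a *founder* or comes with a probability vector $(p_{vu})_{u<v}$. A founder carries the reference allele with probability $\mu$. Any other gene $v$ picks the parent $u$ with probability $p_{vu}$ and copies its allele. All founder alleles and all choices are independent. If $\xi_v$ indicates that $v$ carries the reference allele, then

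$$
\mathbb P(\xi_v=1\mid \xi_1,\ldots,\xi_{v-1})=y_v:=
\begin{cases}\mu & \text{if $v$ is a founder},\\ \sum_{u<v}p_{vu}\xi_u&\text{otherwise}.\end{cases} \tag{2}
$$

Population $i$ is a probability vector $\pi_i$ on the genes, and its allele frequency is $X_i=\sum_v\pi_{iv}\xi_v$.

Let $\vartheta_{uv}$ be the probability that $u$ and $v$ descend from the same founder, with $\vartheta_{vv}=1$. The *coancestry matrix* has entries

$$
\Theta_{ij}=\sum_{u,v}\pi_{iu}\pi_{jv}\vartheta_{uv}.
$$

Likewise, $\Theta_{ijl}$ is the probability that three genes drawn independently from $\pi_i,\pi_j,\pi_l$ descend from the same founder.

**Lemma 1.** *We have $\mathbb E(X)=\mu e$, $\operatorname{cov}(X)=h\Theta$, and*

$$
\mathbb E[(X_i-\mu)(X_j-\mu)(X_l-\mu)]=hb\,\Theta_{ijl}.
$$

*Proof.* Let $w_{if}$ be the $\pi_i$-weight of the genes descending from the founder $f$, including $f$ itself. Then

$$
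X_i-\mu=\sum_f w_{if}(\xi_f-\mu). \tag{3}
$$

The variables $\xi_f-\mu$ are independent of each other and of the weights, and their first three moments are $0,h,hb$. Finally, $\Theta_{ij}=\mathbb E\sum_fw_{if}w_{jf}$ and $\Theta_{ijl}=\mathbb E\sum_fw_{if}w_{jf}w_{lf}$. ∎

A *neutral history* is a family of laws for $X$, indexed by $\mu\in[0,1]$, that arises from a pedigree or as the weak limit along a sequence of pedigrees not depending on $\mu$. As $X$ is bounded, Lemma 1 shows that the coancestries converge along such a sequence. This defines them for the limit.

A diploid family tree is a pedigree in which each gene picks one of the two genes of a given parent with probability $1/2$. Wright–Fisher models with arbitrary sizes, splits, admixture and migration are also pedigrees. Their diffusion limits, including all admixture graphs with Wright–Fisher drift, are neutral histories.

It matters that the pedigree is fixed. A mixture in which a population passes through a single gene with probability $F$, and otherwise does not drift, has no Gaussian tail bound in terms of $F$. However, all autosomal loci pass through the same realised family tree, so the law given that tree is the one seen across the genome (Wakeley et al., 2012).

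## 3 A new bound

**Theorem 2.** *For every neutral history, every $\mu\le 1/2$ and every $c\in\mathbb R^m$,*

$$
\log\mathbb E\exp\big(c^t(X-\mu e)\big)\le \frac12\Big(\frac12-h\Big)\,c_+^t\Theta c_+ +\frac12\,h\,c_-^t\Theta c_- .
$$

*For $\mu\ge1/2$, the same holds with $c_+$ and $c_-$ interchanged.*

The proof is given in Section 7.1. The second term says that declines of the minor allele obey the Gaussian bound with the true covariance $h\Theta$. For increases this is false (Example 8), and $h$ is replaced by $1/2-h$. The two coefficients add up to $1/2$ for every $\mu$, which removes the unknown root frequency.

**Corollary 3.** *Consider any neutral history and any $\mu\in[0,1]$.*

*(i) If $F>0$ is at least $\max(c_+^t\Theta c_+,\,c_-^t\Theta c_-)$, then for all $a>0$,*

$$
\mathbb P\big(|c^t(X-\mu e)|\ge a\big)\le2\exp(-a^2/F).
$$

*In particular, (1) holds.*

*(ii) Let $\rho$ be the largest eigenvalue of $\Theta$, $\kappa=(1/2-h)\rho$, and $\bar X=e^tX/m$. For $s\ge0$ with $2s\kappa<1$,*

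$$
\mathbb E\exp\Big(s\sum_{i=1}^m(X_i-\bar X)^2\Big)\le(1-2s\kappa)^{-(m-1)/2}.
$$

*Proof.* Theorem 2 gives $\log\mathbb E\exp(\lambda c^t(X-\mu e))\le\lambda^2F/4$ for all real $\lambda$. Markov's inequality with $\lambda=\pm2a/F$ proves (i).

As $h\le1/2-h$, Theorem 2 also gives $\log\mathbb E\exp(c^t(X-\mu e))\le\kappa|c|^2/2$ for all $c$. Let $J=I-E/m$, and let $g$ be a standard normal vector independent of $X$. The sum of squares is $|J(X-\mu e)|^2$, so the left side in (ii) equals

$$
\mathbb E\exp\big(\sqrt{2s}\,(Jg)^t(X-\mu e)\big)\le\mathbb E\exp\big(s\kappa|Jg|^2\big).
$$

The claim follows because $|Jg|^2$ has the $\chi^2_{m-1}$ distribution. ∎

For $\Theta=FI$ and $\mu=1/2$, the bound in (ii) is exactly the moment generating function of the law proposed by Lewontin and Krakauer.

The main ingredient of Theorem 2 is a Lee–Yang theorem. The generating function $\mathbb E\prod_vz_v^{\xi_v}$ is a polynomial in $z_1,\ldots,z_N$ and $\mu$, and hence is defined for complex $\mu$. The induction below is in the spirit of Lieb and Sokal (1981).

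**Theorem 4.** *For every pedigree, $\mathbb E\prod_vz_v^{\xi_v}\ne0$ whenever $\operatorname{Re}\mu\le1/2$ and $|z_v|<1$ for all $v$.*

*Proof.* Fix $\mu$, and let $P_v=\mathbb E\prod_{u\le v}z_u^{\xi_u}$, with $P_0=1$. Suppose that $P_{v-1}$ has no zeros when all $|z_u|<1$. By (2),

$$
P_v=P_{v-1}\,(1-r+rz_v),
$$

where $r=\mu$ if $v$ is a founder, and otherwise

$$
r=\sum_{u<v}p_{vu}r_u,\qquad r_u=\frac{z_u}{P_{v-1}}\frac{\partial P_{v-1}}{\partial z_u}.
$$

Write $P_{v-1}=A+z_uB$, with $A$ and $B$ free of $z_u$. There is no zero with $|z_u|<1$, so $A\ne0$ and $|B|\le|A|$. Hence $|r_u|=|z_uB/P_{v-1}|\le|A/P_{v-1}|=|1-r_u|$, which means $\operatorname{Re}r_u\le1/2$. In both cases, therefore, $\operatorname{Re}r\le1/2$. Thus $r\neq1$ and $|rz_v|<|1-r|$, so $P_v\ne0$. ∎

## 4 The normal approximation

Theorem 2 holds also when $X$ is far from normal. The next result tells when the usual approximation (Nicholson et al., 2002) is accurate.

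**Theorem 5.** *There is an absolute constant $C$ such that, for every neutral history, every $\mu\in(0,1)$ and every $c$ with $c^t\Theta c>0$,*

$$
\sup_x\left|\mathbb P\left(\frac{c^t(X-\mu e)}{\sqrt{h\,c^t\Theta c}}\le x\right)-\Phi(x)\right|\le\frac{C\gamma}{\sqrt h},\qquad
\gamma=\frac{\sum_{i,j,l}|c_ic_jc_l|\,\Theta_{ijl}}{(c^t\Theta c)^{3/2}} .
$$

*Moreover, fix $\mu\in(0,1)$ with $\mu\ne1/2$. Along any sequence of neutral histories with $\Theta_{11}>0$, the standardised frequency $X_1$ converges to the standard normal law if and only if its skewness tends to zero.*

The proof is given in Section 7.2.

## 5 Calibration across SNPs

To use (1), we need the diagonal of $\Theta$. Define

$$
\widehat H_{ij}=\frac1n\sum_{k=1}^n\big[X_i^k(1-X_j^k)+X_j^k(1-X_i^k)\big].
$$

If all SNPs follow one neutral history, then Lemma 1 gives

$$
H:=\mathbb E(\widehat H)=\bar h(E-\Theta)=\bar hE-2\Sigma,\qquad \bar h=\frac2n\sum_k\mu_k(1-\mu_k).
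$$

Thus $H$ contains the information in $\mathbb E(\widehat V)$ together with one further number, the overall heterozygosity. If $H\neq0$, then

$$
1-\Theta_{ii}=\Big(1-\min_{j,l}\Theta_{jl}\Big)\frac{H_{ii}}{\max_{j,l}H_{jl}} .
$$

The remaining unknown, $\min\Theta_{jl}$, plays the role of the root tip. It vanishes if some pair of populations shares no drift after the root, as for a tree rooted at its first split. This is the normalisation of Ochoa and Storey (2021).

**Theorem 6.** *Let $X^1,\ldots,X^n$ take values in $[0,1]^m$, $m\ge2$. Assume, for known $\eta,\theta_0\in[0,1)$ and a known integer $r\ge1$, that*

*(a) the SNPs in a fixed unknown set $K$, with $|K|\ge(1-\eta)n$, follow the same neutral history, with arbitrary root frequencies;*

*(b) vectors whose indices are congruent modulo $r$ are mutually independent;*

*(c) $\min_{j,l}\Theta_{jl}\le\theta_0$.*

*For $\alpha\in(0,1)$, put*

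$$
\delta=\sqrt{\frac r{2n}\log\frac{2(m+1)}\alpha},\qquad
\widehat F_i=1-(1-\theta_0)\frac{(\widehat H_{ii}-\eta-\delta)_+}{\max_{j,l}\widehat H_{jl}+\delta}.
$$

*Report SNP $k$ if, for some $i\ne j$,*

$$
(X_i^k-X_j^k)^2>\max(\widehat F_i,\widehat F_j)\,\log\frac{2nm(m-1)}\alpha . \tag{4}
$$

*Then the probability that any SNP in $K$ is reported is at most $\alpha$.*

*Proof.* Define $\widetilde H$ and $\bar h$ like $\widehat H$ and $\bar h$ above, but summing over $K$ only. Let $H=\mathbb E(\widetilde H)=\bar h(E-\Theta)$. If $\bar h=0$, then $X^k=\mu_ke$ on $K$ and no such SNP is reported. So assume $\bar h>0$.

The summands lie in $[0,1]$, hence $\widetilde H_{ij}\le\widehat H_{ij}\le\widetilde H_{ij}+\eta$. Hölder's inequality over the $r$ residue classes and Hoeffding's lemma give

$$
\mathbb E\exp\big(\lambda n(\widetilde H_{ij}-H_{ij})\big)\le\exp(rn\lambda^2/8).
$$

A deviation of size $\delta$ in a given direction therefore has probability at most $\exp(-2n\delta^2/r)=\alpha/(2(m+1))$.

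Let $(j,l)$ minimise $\Theta_{jl}$. With probability at least $1-\alpha/2$, we have $\widetilde H_{jl}\ge H_{jl}-\delta$ and $\widetilde H_{ii}\le H_{ii}+\delta$ for all $i$. On this event,

$$
\bar h(1-\theta_0)\le\widehat H_{jl}+\delta,\qquad \bar h(1-\Theta_{ii})\ge(\widehat H_{ii}-\eta-\delta)_+,
$$

so $\Theta_{ii}\le\widehat F_i$ for all $i$. A reported SNP then satisfies (4) with $\Theta_{ii},\Theta_{jj}$ in place of $\widehat F_i,\widehat F_j$. By (1) and a union bound over SNPs and pairs, this happens somewhere in $K$ with probability at most $\alpha/2$. ∎

For instance, let $m=2$, $n=10^6$ and $\alpha=0.05$. If $\widehat F_1=\widehat F_2=0.01$, the test reports frequency differences above $0.43$. The Bonferroni threshold under exact normality, with $\Theta=0.01\,I$ known and $\mu=1/2$, is $0.39$.

### 5.1 Sampling

Binomial sampling adds one more generation to the pedigree. Hence all results apply to sample frequencies, with $\Theta$ the coancestry of the samples, and $\widehat H$ needs no bias correction. Assumption (a) then requires the same sample sizes at all SNPs. It allows SNPs to be chosen by their root frequency, but not by their observed frequencies.

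## 6 Examples

**Example 7** (the exponent is optimal). Let two populations consist of $L$ founders each, and let $\mu=1/2$. Then $\Theta=FI$ with $F=1/L$. By the central limit theorem, as $L\to\infty$,

$$
\mathbb P\big(|X_1-X_2|\ge x\sqrt F\big)\to2\big(1-\Phi(\sqrt2\,x)\big).
$$

The limit is $\exp(-(1+o(1))x^2)$ as $x\to\infty$. Hence the right side of (1) cannot be replaced by $C\exp(-\beta a^2/F)$ for any constants $C$ and $\beta>1$.

**Example 8** (rare alleles can rise like common ones). Fix $0<\mu<1/2$. Take a chain of $L$ genes starting at a founder. Each later gene copies its predecessor with probability $1-\varepsilon$, and otherwise a founder of its own. Let $X_1$ be the average allele along the chain. Genes $j$ steps apart have coancestry $(1-\varepsilon)^j$, so $L^2\Theta_{11}\le2L/\varepsilon$.

The alleles form a Markov chain. The transfer matrix for $\mathbb E\exp(2b\varepsilon LX_1)$ has positive entries and equals

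$$
I+\varepsilon\begin{pmatrix}-\mu&\mu\\1-\mu&\mu-1+2b\end{pmatrix}+O(\varepsilon^2).
$$

The matrix multiplying $\varepsilon$ has eigenvalues $b$ and $b-1$. Therefore

$$
\lim_{L\to\infty}\frac1L\log\mathbb E\exp\big(2b\varepsilon L(X_1-\mu)\big)=\varepsilon(b-2b\mu)+O(\varepsilon^2)=\varepsilon b^2+O(\varepsilon^2).
$$

If Theorem 2 held with $\kappa$ in place of $1/2-h$, this limit would be at most $4\kappa\varepsilon b^2$. Hence $\kappa\ge1/4$, however small $\mu$ is. The customary scaling by $\mu(1-\mu)$ is thus not valid in the tails for all histories. The best coefficient for increases lies between $1/4$ and $1/2-h$, and we have not determined it.

**Example 9** (the root tip matters). Fix $a,\varepsilon\in(0,1)$. Take founders $u_1,\ldots,u_L$, and let $v_j$ copy $u_j$ with probability $1-\varepsilon$, and otherwise a founder of its own. Put

$$
X_1=(1-a)\mu+\frac aL\sum_j\xi_{u_j},\qquad X_2=(1-a)\mu+\frac aL\sum_j\xi_{v_j}.
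$$

The constant terms are limits of averages over many further founders, so this is a neutral history. Here $\Theta_{11}=\Theta_{22}=F:=a^2/L$ and $\Theta_{12}=(1-\varepsilon)F$. For $\mu=1/2$,

$$
\mathbb P(|X_1-X_2|\ge a)=2(\varepsilon/4)^L=2\exp\Big(-\frac{a^2}F\log\frac4\varepsilon\Big).
$$

The normal approximation predicts the exponent $a^2/(\varepsilon F)$, which is far larger for small $\varepsilon$. Hence $F$ in Corollary 3 cannot be replaced by any fixed multiple of $c^t\Theta c$.

Now take $L=1$ and $\mu=1/2$. Then $\operatorname{cov}(X)=\tau E+a^2\varepsilon I/4$ with $\tau=a^2(1-\varepsilon)/4$. The probability above is $\varepsilon/2$, which attains Chebyshev's inequality.

Compare this with a two-leaf tree with $\Theta=a^2\varepsilon I/(1-4\tau)$, where the root frequency varies across SNPs with mean $1/2$ and variance $\tau$. The two models have the same first and second moments. For independent SNPs, all four statistics $\widehat W,\widehat D,\widehat V,\widehat S$ of van Waaij et al. (2022) therefore have the same expectations in both. Yet for the tree, (1) bounds the same probability by $2\exp(-(1-a^2)/\varepsilon)$. Without an assumption such as (c), these moments justify nothing better than Chebyshev's inequality.

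## 7 Proofs

### 7.1 Proof of Theorem 2

Both sides of the inequality converge along weak limits, and relabelling the alleles exchanges $\mu$ and $1-\mu$. So it suffices to consider a pedigree and $\mu\le1/2$. Let $\sigma_v=1-2\xi_v\in\{-1,1\}$, which has mean $b\ge0$. For a probability vector $\pi$ on the genes, put

$$
S=\sum_v\pi_v\sigma_v,\qquad\theta=\sum_{u,v}\pi_u\pi_v\vartheta_{uv}.
$$

We prove that

$$
\log\mathbb E\exp(\lambda(S-b))\le\tfrac12(1-b^2)\theta\lambda^2\qquad(\lambda\ge0), \tag{5}
$$

$$
\log\mathbb E\exp(\lambda(S-b))\le\tfrac12(1+b^2)\theta\lambda^2\qquad(\lambda\in\mathbb R). \tag{6}
$$

*Step 1: comparison of moments.* Let $(G_v)$ be a normal vector with the same means $b$ and covariances $(1-b^2)\vartheta_{uv}$ as $(\sigma_v)$. For a list $A$ of genes, with repetitions allowed, write $\sigma_A$ and $G_A$ for the corresponding products. We claim that

$$
\mathbb E(\sigma_A)\le\mathbb E(G_A). \tag{7}
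$$

By Wick's formula, $\mathbb E(G_A)$ is a sum over the partitions of the list into singletons and pairs. Each term is the product of the means of the singletons and the covariances of the pairs. All terms are non-negative.

We use induction on the sum of the labels in $A$, the empty list being trivial. Let $v$ be the largest label.

If $v$ occurs at least twice, write $A=(v,v,A')$. Since $\sigma_v^2=1=\mathbb E(G_v^2)$,

$$
\mathbb E(\sigma_A)=\mathbb E(\sigma_{A'})\le\mathbb E(G_v^2)\,\mathbb E(G_{A'})\le\mathbb E(G_A).
$$

The last step holds because the product consists of some of the terms in Wick's formula.

If $v$ occurs once, write $A=(v,A')$. If $v$ is a founder, then $\sigma_v$ and $G_v$ are independent of the respective variables with smaller labels. Both sides of (7) are then $b$ times those for $A'$. If $v$ is not a founder, then $\vartheta_{vw}=\sum_up_{vu}\vartheta_{uw}$ for all $w<v$. By (2) and Wick's formula,

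$$
\mathbb E(\sigma_A)=\sum_{u<v}p_{vu}\mathbb E(\sigma_{(u,A')}),\qquad \mathbb E(G_A)=\sum_{u<v}p_{vu}\mathbb E(G_{(u,A')}).
$$

The induction hypothesis applies to each term, which proves (7). Expanding $\exp(\lambda S)$ for $\lambda\ge0$ and applying (7) termwise gives (5).

*Step 2: a polynomial with imaginary zeros.* Fix an integer $d\ge2$, and let

$$
q(x,b)=\mathbb E(x+S)^d=\sum_{j=0}^d\binom dj x^{d-j}\,\mathbb E(S^j).
$$

Draw $j$ genes independently from $\pi$, and let $O_j$ be the number of founders from which an odd number of them descend. Conditioning on the lines of descent gives $\mathbb E(S^j)=\mathbb E(b^{O_j})$. The law of $O_j$ does not depend on $b$, and $j-O_j$ is even and non-negative. Thus $q$ is a polynomial in $x$ and $b$, monic in $x$, and

$$
q(-x,-b)=(-1)^dq(x,b). \tag{8}
$$

We claim that, for purely imaginary $b$, all zeros of $q(\cdot,b)$ are purely imaginary. Append $d$ new genes to the pedigree, each picking its parent according to $\pi$. Given the old alleles, their variables $\sigma_v$ are independent with mean $S$. Hence

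$$
q(x,b)=\mathbb E\prod_{v\text{ new}}(x+\sigma_v)=(x+1)^d\,\mathbb E\prod_{v\text{ new}}\Big(\frac{x-1}{x+1}\Big)^{\xi_v}.
$$

This is a polynomial identity in $b$, so it holds for complex $b$.

If $b$ is purely imaginary, then $\operatorname{Re}\mu=1/2$. If $\operatorname{Re}x>0$, then $|(x-1)/(x+1)|<1$. Insert the factor $\prod_{v\text{ old}}z^{\xi_v}$, with $0<z<1$, in the last expectation. By Theorem 4, the resulting polynomial in $x$ has no zeros with $\operatorname{Re}x>0$. It converges to $q(\cdot,b)$ as $z\to1$. The limit is not identically zero, so it has no such zeros either, by Hurwitz's theorem. Applying this to $-b$ and using (8) excludes zeros with $\operatorname{Re}x<0$.

*Step 3: a determinant.* Define

$$
R(x,y,s)=\sum_{j=0}^d\binom djx^{d-j}\,\mathbb E\big[y^{O_j}(-s^2)^{(j-O_j)/2}\big].
$$

This is a real homogeneous polynomial of degree $d$, with $R(1,0,0)=1$ and $R(x,y,\mathrm i)=q(x,y)$. For real $y$ and real $s\ne0$, homogeneity gives

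$$
R(x,y,s)=(s/\mathrm i)^d\,q(\mathrm ix/s,\ \mathrm iy/s).
$$

By Step 2, all zeros in $x$ are real. As $R$ is monic in $x$, the same holds for $s=0$ by continuity. Theorem 11 now provides real symmetric $d\times d$ matrices $A$ and $B$ such that

$$
q(x,b)=\det(xI+bA+\mathrm iB). \tag{9}
$$

Their norms are determined by $\theta$. We have $\mathbb E(S)=b$ and $\mathbb E(S^2)=\theta+(1-\theta)b^2$. Comparing the coefficients of $x^{d-1}$ and $x^{d-2}$ in (9) gives

$$
\operatorname{tr}(bA+\mathrm iB)=db,\qquad \operatorname{tr}\big[(bA+\mathrm iB)^2\big]=d^2b^2-d(d-1)\big(\theta+(1-\theta)b^2\big).
$$

Comparing powers of $b$ in the second identity yields

$$
\|A\|_F^2=d+d(d-1)\theta,\qquad\|B\|_F^2=d(d-1)\theta. \tag{10}
$$

*Step 4: proof of (6).* Return to the real value $b=1-2\mu$. For real $\lambda$, put $M=(\lambda/d)(bA+\mathrm iB)$. By (9), $\mathbb E(1+\lambda S/d)^d=\det(I+M)$. Apply $x\le\exp(x-1)$ to the eigenvalues of $(I+M)^*(I+M)$, where $^*$ denotes the conjugate transpose. This gives

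$$
|\det(I+M)|\le\exp\Big(\operatorname{Re}\operatorname{tr}M+\frac12\|M\|_F^2\Big)
=\exp\Big(\lambda b+\frac{\lambda^2}{2d^2}\big(b^2\|A\|_F^2+\|B\|_F^2\big)\Big).
$$

Insert (10) and let $d\to\infty$. Since $S$ is bounded, the left side tends to $\mathbb E\exp(\lambda S)$, and (6) follows.

*Step 5: conclusion.* For a non-zero vector $c$ with non-negative entries, take $\pi=\sum_ic_i\pi_i/(e^tc)$. Then

$$
c^t(X-\mu e)=-\tfrac12(e^tc)(S-b),\qquad c^t\Theta c=(e^tc)^2\theta .
$$

Also, $(1-b^2)/4=h$ and $(1+b^2)/4=1/2-h$. For general $c$, apply (5) to $c_-$ and (6) to $c_+$ to obtain

$$
\log\mathbb E\exp\big(-c_-^t(X-\mu e)\big)\le\tfrac12h\,c_-^t\Theta c_-,
$$

$$
\log\mathbb E\exp\big(c_+^t(X-\mu e)\big)\le\tfrac12\big(\tfrac12-h\big)c_+^t\Theta c_+ .
$$

The first exponential is decreasing in $(\xi_v)$ and the second is increasing. By Lemma 10(i), the expectation of their product is at most the product of their expectations. ∎

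### 7.2 Proof of Theorem 5

The bound passes to weak limits, so consider a pedigree. Scale $c$ so that $c^t\Theta c=1$. Below, $C$ denotes absolute constants. With the weights in (3), put

$$
\alpha_f=\sum_i(c_+)_iw_{if},\qquad\beta_f=\sum_i(c_-)_iw_{if},\qquad Q=\sum_f(\alpha_f-\beta_f)^2 .
$$

Then $\mathbb E(Q)=1$ and $\mathbb E\sum_f(\alpha_f+\beta_f)^3=\gamma$. The standardised variable is

$$
Y=h^{-1/2}\sum_f(\alpha_f-\beta_f)(\xi_f-\mu).
$$

We first show that $Q$ is close to one. Let $(\omega_f)$ be any of $(\alpha_f)$, $(\beta_f)$ and $(\alpha_f+\beta_f)$, and split

$$
\sum_f\omega_f^2=\sum_f\min(\omega_f^2,1)+\sum_f(\omega_f^2-1)_+ .
$$

Each $\omega_f$ is a non-negative increasing function of the set of descendants of $f$. By Lemma 10(ii), the first sum has variance at most $\mathbb E\sum_f\min(\omega_f^4,1)\le\gamma$. The second sum is non-negative, with mean at most $\mathbb E\sum_f\omega_f^3\le\gamma$. Since

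$$
Q=2\sum_f\alpha_f^2+2\sum_f\beta_f^2-\sum_f(\alpha_f+\beta_f)^2,
$$

centring these sums gives

$$
Q=1+Z_1+Z_2,\qquad\mathbb E(Z_1)=0,\quad\mathbb E(Z_1^2)\le25\gamma,\quad\mathbb E|Z_2|\le10\gamma .
$$

In particular, $\mathbb P(Q<1/2)\le C\gamma$.

Fix a smooth function $\chi\colon\mathbb R\to[0,1]$ that vanishes on $(-\infty,1/4]$ and equals one on $[1/2,\infty)$. For given $x$, let $\psi(u)=\chi(u)\Phi(x/\sqrt u)$, extended by zero. Its first two derivatives are bounded uniformly in $x$, because $y\Phi'(y)$ and $y^3\Phi'(y)$ are bounded. Taylor's formula and $\mathbb E(Z_1)=0$ give

$$
|\mathbb E\psi(Q)-\Phi(x)|\le C\,\mathbb E|Z_2|+|\mathbb E\psi(1+Z_1)-\psi(1)|\le C\gamma .
$$

Given the lines of descent, $Y$ is a sum of independent centred variables with total variance $Q$. Also, $\mathbb E|\xi_f-\mu|^3\le h$. On $\{Q\ge1/2\}$, the classical Berry–Esseen theorem (Feller, 1971, Section XVI.5) therefore gives

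$$
\big|\mathbb P(Y\le x\mid\text{lines of descent})-\psi(Q)\big|\le\frac C{\sqrt h}\sum_f(\alpha_f+\beta_f)^3 .
$$

On $\{Q<1/2\}$, the left side is at most one. Taking expectations proves the bound.

For the last claim, take $c$ to be the first unit vector. By Lemma 1, the skewness of $X_1$ is $b\gamma/\sqrt h$, and $b\ne0$. So vanishing skewness implies asymptotic normality. Conversely, Theorem 2 bounds the fourth moment of the standardised frequency by a constant depending only on $\mu$. Convergence to the normal law therefore forces the third moment to tend to zero. ∎

## 8 Auxiliary results

We use Harris's inequality: if $U_1,\ldots,U_N$ are independent, then a bounded increasing function and a bounded decreasing function of them have non-positive covariance (Esary, Proschan and Walkup, 1967). Part (ii) of the next lemma is a negative correlation property of coalescing lineages, of a kind that goes back to Arratia (1981).

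**Lemma 10.** *In any pedigree, the following pairs have non-positive covariance:*

*(i) an increasing and a decreasing function of $(\xi_v)$;*

*(ii) increasing functions of the sets of descendants of two distinct founders $f$ and $g$, respectively.*

*Proof.* Let $U_v$ be independent and uniform on $(0,1)$. By (2), we may construct the alleles recursively as $\xi_v=\mathbf 1\{U_v<y_v\}$. By induction, each $\xi_v$ is decreasing in $U$. Harris's inequality gives (i).

For (ii), put $\zeta_v=\mathbf 1\{v=f\}$ and $\zeta_v'=\mathbf 1\{v=g\}$ if $v$ is a founder. Otherwise, put

$$
\zeta_v=\mathbf 1\Big\{U_v<\sum_up_{vu}\zeta_u\Big\},\qquad\zeta'_v=\mathbf 1\Big\{U_v>1-\sum_up_{vu}\zeta'_u\Big\}.
$$

By induction, $\zeta_v+\zeta_v'\le1$, and $(\zeta,\zeta')$ has the joint law of the indicators of descent from $f$ and $g$. Moreover, $\zeta$ is decreasing in $U$ and $\zeta'$ is increasing. Harris's inequality applies again. ∎

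The last result is the former Lax conjecture. Lewis, Parrilo and Ramana (2005) deduced it from a theorem of Helton and Vinnikov (2007).

**Theorem 11.** *Let $R(x,y,s)$ be a real homogeneous polynomial of degree $d$ with $R(1,0,0)=1$. Suppose that $x\mapsto R(x,y,s)$ has only real zeros for all real $y$ and $s$. Then $R(x,y,s)=\det(xI+yA+sB)$ for some real symmetric $d\times d$ matrices $A$ and $B$.*
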